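\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathsf{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\check{P}}
\newcommand{\cPP}{\check{\mathbb{P}}}
\newcommand{\cE}{\check{\mathbb{E}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\|P^n(x,\cdot)-P^n(x',\cdot)\|}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{step}{Step}

\title{Optimal coupling bounds for subgeometric convergence\\ of Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Consider a Markov kernel $P$ on a measurable space $(\X,\mathcal X)$. For a measurable function $f\ge0$ and a signed measure $\mu$, write $\|\mu\|_f=|\mu|(f)$, and $\|\mu\|_\TV$ if $f\equiv1$. The speed at which the chain forgets its starting point can be measured by the series
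\begin{equation}\label{eq:series}
 \sum_{n=0}^\infty r(n)\,\dist_f\;,
\end{equation}
where $r$ is a positive sequence. When $P$ has a stationary distribution, averaging over $x'$ turns a bound on \eqref{eq:series} into a bound on the distance to stationarity.

Nummelin and Tuominen \cite{NT} and Tuominen and Tweedie \cite{TT} proved that such series converge under moment conditions on return times. Their rates form the class $\Lambda$ of sequences comparable to a nondecreasing sequence with $\log r(n)/n\downarrow0$. Coupling arguments later made these results quantitative; see \cite{FM,DMS07}.

A general statement of this kind is Theorem~1 of Douc, Moulines and Soulier \cite{DMS}. Put $R(n)=r(0)+\dots+r(n)$. The theorem involves three numbers: the minorisation constant $\epsilon$ of a small set $C$, and bounds $U$ and $K$ for the $R$-moments of the hitting and return times of a pair of chains to $C\times C$. For $r\in\Lambda$, $f\equiv1$ and $\delta>0$, it bounds \eqref{eq:series}, up to the normalisation of the norm and the term $n=0$, by
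\begin{equation}\label{eq:old}
 (1+\delta)U+M\;,\qquad M=c\,\sup_n\big\{(K-r(0))\,r(n)-c'R(n)\big\}_+\;,
\end{equation}
where $c=(1+\delta)(1-\epsilon)/\epsilon$ and $c'=\epsilon(1-\epsilon)\delta/(1+\delta)$. A companion inequality treats $f$-norms when $r\equiv1$.

Since then, Andrieu, Fort and Vihola \cite{AFV} have bounded \eqref{eq:series} explicitly under a drift condition, including for inhomogeneous chains. Ca\~nizo and Mischler \cite{CM} have obtained constructive estimates by semigroup methods. Bre\v sar and Mijatovi\'c \cite{BM} have given drift criteria for lower bounds. As far as we know, two questions about \eqref{eq:old} have remained unanswered: how large the series can actually be for given $(\epsilon,U,K)$, and for which sequences $r$ a bound in these terms exists.

This paper answers both. Theorem~\ref{th:main} gives the best possible total variation bound for every rate, as the solution of a one-dimensional equation. For log-concave rates, which include all those produced by the drift condition of \cite{DFMS}, the bound has a closed form. It then extends to $f$-norms with the same rate, and is attained by a finite chain with a small set. If $r(n)=(n+1)^{p-1}$, a constant of order $(K/\epsilon)^p$ is replaced by $K/\epsilon^p$. If $r(n)=e^{\sqrt n}$, the logarithm of the constant drops from order $K$ to order $(\log K)^2$.

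Theorem~\ref{th:threshold} finds, when $\log R(n)=o(n)$, the exact range of $(\epsilon,K)$ in which the best bound is finite. Theorem~\ref{th:rates} replaces the assumption $r\in\Lambda$ by a necessary and sufficient condition, both in total variation and in $f$-norm. Theorem~\ref{th:time} determines, for log-concave rates and within a universal factor, the worst-case time needed to reach a given accuracy.

All upper bounds hold for the coupling sets of \cite{DMR}, of which $C\times C$ is a special case. For rates that are not log-concave, the optimality in Theorems~\ref{th:main} and~\ref{th:threshold} is proved within this larger class, as is that of the general formula of Theorem~\ref{th:main}(i). The other optimality statements hold already for small sets.

Several tools are classical. The reduction to a control problem is dynamic programming in the manner of Dubins and Savage \cite{DS}. Log-concavity is used in the spirit of Mulholland's extension of Minkowski's inequality \cite{Mu} and of the concavity argument of \cite{DFMS}. Submultiplicative weights come from the Banach algebra approach to renewal theory \cite{SW}; see \cite[Chapter~13]{book} for their use with Markov chains. The index $\gamma$ below is modelled on the uniform spectral radius of weighted convolution algebras \cite{AD}. The truncation behind Theorem~\ref{th:time} is that of Fuk and Nagaev \cite{FN}; for geometric sums of independent variables, see \cite{Ka}.

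\section{Optimal bounds for the rate of convergence}

We work under the following assumption, taken from \cite{DMR}.
\begin{itemize}
\item[\textbf{(A)}] There are a set $\Delta\in\mathcal X\otimes\mathcal X$, a number $\epsilon\in(0,1)$ and a probability kernel $\nu$ from $\Delta$ to $\X$ such that $P(y,\cdot)\ge\epsilon\nu_{y,y'}$ and $P(y',\cdot)\ge\epsilon\nu_{y,y'}$ for all $(y,y')\in\Delta$.
\end{itemize}
Choose a Markov kernel $\cP$ on $\X\times\X$ whose marginals at $(y,y')$ are $P(y,\cdot)$ and $P(y',\cdot)$ if $(y,y')\notin\Delta$, and the residual laws
\[
 \frac{P(y,\cdot)-\epsilon\nu_{y,y'}}{1-\epsilon}\;,\qquad
 \frac{P(y',\cdot)-\epsilon\nu_{y,y'}}{1-\epsilon}
\]
if $(y,y')\in\Delta$. The associated chain is $(X_n,X'_n)$, with law $\cPP$ and expectation $\cE$. Its first visits to $\Delta$ at a time $n\ge0$ and at a time $n\ge1$ occur at $\sigma$ and $\tau$ respectively. We call \emph{scheme} the data $(P,\Delta,\epsilon,\nu,\cP)$ together with a starting pair $(x,x')$. The scheme \emph{has a small set} if $\Delta=C\times C$ and $\nu$ is constant, which is the setting of \cite{DMS}.

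A \emph{rate} is a positive sequence $r$ on $\N=\{0,1,\dots\}$ with $R(n)\to\infty$; for summable $r$, the total variation series is trivially finite. A rate is \emph{log-concave} if $r(n+1)/r(n)$ is nonincreasing. It is then nondecreasing, since otherwise it would be summable. Given finite numbers $U,K\ge R(1)$, our moment condition is
\begin{equation}\label{eq:H}
 \cE_{x,x'}[R(\sigma)]\le U\;,\qquad
 \sup_{(y,y')\in\Delta}\cE_{y,y'}[R(\tau)]\le K\;.
\end{equation}
In the notation of \cite{DMS}, one may take $K=r(0)+R^*$. For a sequence $w\ge0$, let
\[
 B_w=B_w(r,\epsilon,U,K)=\sup\ \sum_{n=0}^\infty w(n)\dist_\TV\;,
\]
where the supremum is over all schemes with constant $\epsilon$ that satisfy \eqref{eq:H}.

For $v\ge R(1)$ and nondecreasing $g:\N\to[0,\infty]$, define
\[
 T_vg(t)=\sup\big\{\E[g(t+Y)]:\ Y\text{ takes values in }\{1,2,\dots\},\ \E[R(Y)]\le v\big\}\;.
\]
This operator is monotone and sublinear, preserves nondecreasing functions, and commutes with shifts and with increasing limits. Put $G(n)=w(0)+\dots+w(n)$. The functions $F^{0}=0$ and $F^{i+1}=\epsilon G+(1-\epsilon)T_KF^{i}$ therefore increase to a solution $F_w$ of
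\begin{equation}\label{eq:bellman}
 F_w=\epsilon G+(1-\epsilon)T_KF_w\;.
\end{equation}

To treat $f$-norms, take a measurable $W\ge0$ with $f(y)+f(y')\le W(y,y')$ whenever $y\ne y'$, and set
\[
 U_W=\cE_{x,x'}\Big[\sum_{k=0}^\sigma r(k)W(X_k,X'_k)\Big]\;,\qquad
 W^*=\sup_{(y,y')\in\Delta}\cE_{y,y'}\Big[\sum_{k=1}^\tau r(k)W(X_k,X'_k)\Big]\;.
\]
Throughout, $J$ is independent of all other variables and $\PP(J=j)=\epsilon(1-\epsilon)^j$ for $j\ge0$. For $v\ge R(1)$, let $\mu_v$ be the unique law carried by at most two consecutive positive integers such that $\mu_v(R)=v$.

\begin{theorem}\label{th:main}
Let $r$ be a rate, and assume \textup{(A)} and \eqref{eq:H}.
\begin{enumerate}
\item[(i)] For every sequence $w\ge0$,
\[
 \sum_{n=0}^\infty w(n)\dist_\TV\le2\,\cE_{x,x'}[F_w(\sigma)]\le 2\,T_UF_w(0)\;,
\]
and $B_w=2\,T_UF_w(0)$.
\item[(ii)] Suppose that $r$ is log-concave. Let $S=Z_0+Z_1+\dots+Z_J$, where the $Z_j$ are independent, $Z_0$ has law $\mu_U$ and the others have law $\mu_K$. Then
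\begin{align}
 \sum_{n=0}^\infty r(n)\dist_\TV&\le2\,\E[R(S)]\;,\label{eq:tv}\\
 \sum_{n=0}^\infty r(n)\dist_f&\le U_W+\frac{1-\epsilon}{\epsilon}\,\frac{\E[r(S+1)]}{r(1)}\,W^*\;.\label{eq:f}
\end{align}
For all $\epsilon,U,K$ and all positive values of $U_W$ and $W^*$, there are a scheme with a small set on a finite state space, and functions $f,W$, for which \eqref{eq:tv} and \eqref{eq:f} are equalities.
\end{enumerate}
\end{theorem}

\begin{remark}
For $r\equiv1$, \eqref{eq:f} is the $f$-norm inequality of \cite{DMS}. If $w$ is the indicator of a single time $n$, part (i) gives the best bound on $\dist_\TV$. In that case $F_w(t)=1$ for $t\ge n$, and the values $F_w(n-1),\dots,F_w(0)$ are obtained successively from \eqref{eq:bellman}, each by a finite linear program.
\end{remark}

We next decide when $B_r$ is finite. Define
\[
 c_0=\sup_{m,n\ge0}\frac{R(m+n)}{R(m)R(n)}\;,\qquad
 \gamma_j(L)=\sup_{n_1,\dots,n_j>L}\frac{R(n_1+\dots+n_j)}{R(n_1)\cdots R(n_j)}\;,\qquad
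 \gamma_j=\lim_{L\to\infty}\gamma_j(L)\;.
\]
If $c_0<\infty$, the sequences $c_0\gamma_j(L)$ and $c_0\gamma_j$ are finite and submultiplicative in $j$. Fekete's lemma then allows us to define
\begin{equation}\label{eq:gamma}
 \gamma=\lim_{j\to\infty}\gamma_j^{1/j}=\inf_{j\ge1}(c_0\gamma_j)^{1/j}\;.
\end{equation}
This index measures the cost of many long excursions in a row.

\begin{theorem}\label{th:threshold}
Let $r$ be a rate with $\log R(n)=o(n)$, and let $K>R(1)$. Then $B_r<\infty$ if and only if
\begin{equation}\label{eq:threshold}
 c_0<\infty\qquad\text{and}\qquad\gamma\,\{K-R(1)\}<\frac{\epsilon}{1-\epsilon}\;.
\end{equation}
In that case $B_r\le cU$, where $c$ depends only on $r$, $\epsilon$ and $K$.
\end{theorem}

If $\gamma>0$, there is thus a critical value of $\epsilon$; Section~\ref{sec:irregular} shows that this case occurs. The next result describes the rates for which no such restriction is needed. It also shows that finiteness for each individual chain is equivalent to the existence of a uniform bound.

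\begin{theorem}\label{th:rates}
For a rate $r$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] $\sum_nr(n)\dist_\TV<\infty$ for every scheme with a small set that satisfies \eqref{eq:H} for some finite $U$ and $K$.
\item[(b)] $B_r<\infty$ for all $\epsilon$, $U$ and $K$.
\item[(c)] $c_0<\infty$, $\log R(n)=o(n)$ and $\gamma=0$.
\end{enumerate}
Moreover, the series \eqref{eq:series} is finite for all schemes as in \textup{(a)} and all $f,W$ with $U_W+W^*<\infty$ if and only if \textup{(c)} holds and
\[
 c_1=\sup_{m\ge0,\,n\ge1}\frac{r(m+n)}{R(m)\,r(n)}<\infty\;.
\]
Under \textup{(A)} and \eqref{eq:H}, the series is then at most $U_W+(1-\epsilon)c_1W^*B_r/(2\epsilon)$.
\end{theorem}

\begin{corollary}\label{cor}
Condition \textup{(c)} holds for every rate with $\sup_nR(2n)/R(n)<\infty$, monotone or not. Both \textup{(c)} and $c_1<\infty$ hold if $r$ is nondecreasing, $\log r(n)=o(n)$ and $r(m+n)\le c\,r(m)r(n)$ for some $c$ and all $m,n$. In particular, they hold on $\Lambda$.
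\end{corollary}

Since the total variation distance is nonincreasing in $n$, it is at most $B_r/R(n)$. At a single time one can do better. Let $\ell(v)=\min\{n\ge1:R(n-1)\ge v\}$, and put
\[
 N=\ell\Big(\frac U\eta\Big)+\ell\Big(\frac{K}{\epsilon\eta}\Big)+\frac{\ell(K)}{\epsilon}\log\frac1\eta\;.
\]

\begin{theorem}\label{th:time}
Let $r$ be a log-concave rate and $0<\eta\le1/16$. Under \textup{(A)} and \eqref{eq:H},
\[
 \dist_\TV\le8\eta\qquad\text{for all }n\ge5N\;.
\]
If $\epsilon\le1/2$ and $U,K\ge2R(1)$, some scheme with a small set on a finite state space satisfies \eqref{eq:H} and $\dist_\TV>8\eta$ for all $n\le N/144$.
\end{theorem}

\begin{remark}
All the chains used for lower bounds are aperiodic and positive Harris recurrent, with stationary distribution $\delta_{x'}$. The lower bounds therefore concern the distance to stationarity as well.
\end{remark}

\subsection{Drift conditions and the usual rates}

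Let $\phi:[1,\infty)\to(0,\infty)$ be concave, nondecreasing and differentiable. As in \cite{DFMS}, put $H(v)=\int_1^vdu/\phi(u)$, which maps $[1,\infty)$ onto $[0,\infty)$, and $r_\phi=(H^{-1})'=\phi\circ H^{-1}$. Since $(\log r_\phi)'=\phi'\circ H^{-1}$ is nonincreasing, $r_\phi$ is log-concave.

\begin{proposition}\label{prop}
Assume \textup{(A)}. Suppose that a measurable $\bar V:\X\times\X\to[1,\infty)$ and a number $b^*\ge1$ satisfy $\cP\bar V\le\bar V-\phi\circ\bar V$ outside $\Delta$ and $\cP\bar V\le b^*$ on $\Delta$. Put $s=H(\bar V(x,x'))$ and $d=1+H(b^*)$. Then \eqref{eq:H} holds for $r=r_\phi$ with $U=H^{-1}(s+2)$ and $K=H^{-1}(d+1)$, and
\begin{equation}\label{eq:drift}
 \sum_{n=0}^\infty r_\phi(n)\dist_\TV\le2\,\E\big[H^{-1}(1+s+Jd)\big]\;.
\end{equation}
\end{proposition}

\begin{remark}
Suppose that $C$ is small, $PV+\phi\circ V\le V+b\one_C$, $\sup_CV<\infty$, and $\lambda=1-b/\inf_{C^c}\phi\circ V$ belongs to $(0,1)$. By \cite[Lemma~11]{AFV}, the assumptions of the proposition hold with $\lambda\phi$ in place of $\phi$, with $\bar V(y,y')=V(y)+V(y')-1$, and with $b^*=2(b+\sup_CV)/(1-\epsilon)$.
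\end{remark}

\paragraph{Polynomial rates.}
Let $r(n)=(n+1)^{p-1}$ with $p>1$, and let $\epsilon\le1/2$. Then $Z_0\asymp U^{1/p}$, $Z_1\asymp K^{1/p}$ and $\E[J^p]\asymp\epsilon^{-p}$, with constants depending only on $p$. Hence
\[
 B_r\asymp U+\frac K{\epsilon^p}\;,\qquad
 N\asymp\Big(\frac{U+K/\epsilon}{\eta}\Big)^{1/p}+\frac{K^{1/p}}{\epsilon}\log\frac1\eta\;.
\]
For fixed $\delta$, the constant $M$ in \eqref{eq:old} is of order $(K/\epsilon)^p$, and the time deduced from it is of order $(U^{1/p}+K/\epsilon)\eta^{-1/p}$.

If $\phi(v)=cv^{1-1/p}$ with $0<c\le1$, then $H^{-1}(t)=(1+ct/p)^p$, and the right-hand side of \eqref{eq:drift} is at most
\[
 2\,\E\Big[\big\{\bar V(x,x')^{1/p}+(J+1)(b^*)^{1/p}\big\}^p\Big]\asymp\bar V(x,x')+b^*\epsilon^{-p}\;.
\]
This is linear in $b^*$, while the constant of \cite[Theorem~3]{AFV} grows faster than every power of $b+\sup_CV$.

\paragraph{Subexponential rates.}
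Let $r(n)=\exp(n^a)$ with $0<a<1$. Fix $\epsilon$, $U$ and $\delta$, and let $K\to\infty$. Then $Z_1^a\sim\log K$, so
\[
 \log B_r\asymp\max_j\{j^a\log K+j\log(1-\epsilon)\}\asymp(\log K)^{1/(1-a)}\;.
\]
On the other hand, $R(n)/r(n)\asymp n^{1-a}$ gives $\log M\asymp K^{a/(1-a)}$.

\subsection{A subgeometric rate with a critical minorisation constant}\label{sec:irregular}

We construct a nondecreasing rate with $c_0=1$, $\log R(n)=o(n)$ and $\gamma=1$. Let $q(t)=(1+t)^2$. For integers $1\le n_1<n_2<\cdots$, put $A_i=q(n_i)$ and
\begin{gather*}
 Q_i(kn_i+u)=A_i^k\,q(u)\qquad(k\in\N,\ 0\le u\le n_i)\;,\\
 R_i(t)=\begin{cases}Q_i(t)\;,&t\le in_i\;,\\ A_i^i\,(1+t-in_i)\;,&t\ge in_i\;.\end{cases}
\end{gather*}
Each $R_i$ is eventually affine. We can therefore choose the $n_i$ successively so that $R_k(n_i)\le q(n_i)$ for $k<i$. Set $R=\sup_iR_i$, which is finite because $R_i(t)=q(t)$ for $t\le n_i$. Each $R_i$ is convex: at a junction $kn_i$, the increment on the left is at most $A_i^k$ and the one on the right is at least $A_i^k$. Thus $R$ is convex, with $R(0)=1$ and $R(1)=4$, and it comes from a nondecreasing rate.

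The function $Q_i$ is submultiplicative. Indeed $q(u+v)\le q(u)q(v)$, and log-concavity gives $q(n_i)q(u+v-n_i)\le q(u)q(v)$ when $u,v\le n_i\le u+v$. Also $1+t\le R_i(t)\le Q_i(t)$. Hence $R_i(s+t)\le R_i(s)R_i(t)$ if $s,t\le in_i$. If $t\ge in_i$, the same inequality follows from $R_i(s+t)\le(1+s)R_i(t)$. This shows that $c_0=1$.

Next, $\log R_i(t)\le t\,n_i^{-1}\log A_i+\log q(t)$. Using this for large $i$, and affine growth for the finitely many other indices, gives $\log R(t)=o(t)$. Finally $R(n_i)=A_i$ and $R(jn_i)\ge A_i^j$ for $j\le i$, so $\gamma_j=1$ for all $j$.

For this rate and $K>4$, a finite bound exists exactly when $K-4<\epsilon/(1-\epsilon)$. Moreover, by Theorem~\ref{th:rates}, the series diverges for some chain with a small set and finite $U$ and $K$.

\section{Proofs}

Let $\sigma=\sigma_0<\sigma_1<\cdots$ be the times of the visits of $(X_n,X'_n)$ to $\Delta$. They are almost surely finite under \eqref{eq:H}. We omit the subscript $x,x'$, and write $(\mathcal F_n)$ for the natural filtration. For nondecreasing $g\ge0$, the strong Markov property and \eqref{eq:H} give
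\begin{equation}\label{eq:onestep}
 \cE[g(\sigma_{j+1})\mid\mathcal F_{\sigma_j}]\le T_Kg(\sigma_j)\;,\qquad
 \cE[g(\sigma)]\le T_Ug(0)\;.
\end{equation}
For the second inequality, note that either $\sigma\ge1$ surely, or $\sigma=0$ and $g(0)\le g(1)\le T_Ug(0)$.

\begin{step}[The coupling inequality]\label{s:coupling}
This step is standard; compare \cite{DMR,DMS}. For a bounded measurable $h$, write $Dh(y,y')=h(y)-h(y')$. The definition of $\cP$ gives $D(Ph)=(1-\epsilon\one_\Delta)\cP(Dh)$. By iteration,
\[
 P^nh(x)-P^nh(x')=\cE\big[Dh(X_n,X'_n)(1-\epsilon)^{N_n}\big]\;,
\]
where $N_n$ counts the visits to $\Delta$ strictly before $n$. Now $(1-\epsilon)^{k}=\PP(J\ge k)$, and $J\ge N_n$ if and only if $\sigma_J\ge n$. Taking the supremum over bounded $h$ with $|h|\le f$, we get
\begin{equation}\label{eq:coupling}
 \dist_f\le\cE\big[W(X_n,X'_n)\one\{n\le\sigma_J\}\big]\;.
\end{equation}
With $f\equiv1$ and $W\equiv2$, this yields
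\begin{equation}\label{eq:sumtv}
 \sum_nw(n)\dist_\TV\le2\,\cE[G(\sigma_J)]\;.
\end{equation}
Suppose that $r(t+k)\le a(t)r(k)$ for all $t\ge0$ and $k\ge1$. Multiply \eqref{eq:coupling} by $r(n)$ and sum over $n$. The times $n\le\sigma$ contribute $U_W$. By the strong Markov property, the times $\sigma_j<n\le\sigma_{j+1}$ contribute at most $(1-\epsilon)^{j+1}\cE[a(\sigma_j)]W^*$. Therefore
\begin{equation}\label{eq:sumf}
 \sum_nr(n)\dist_f\le U_W+\frac{1-\epsilon}\epsilon\,\cE[a(\sigma_J)]\,W^*\;.
\end{equation}
\end{step}

\begin{step}[Chains for which the coupling inequality is exact]\label{s:model}
A \emph{strategy} is a sequence $Y_0,Y_1,\dots$ of positive integer-valued random variables with
\[
 \E[R(Y_0)]\le U\;,\qquad\E[R(Y_j)\mid Y_0,\dots,Y_{j-1}]\le K\quad(j\ge1)\;.
\]
It is \emph{stationary} if the $Y_j$ are independent and those with $j\ge1$ have a common law. Put $S_j=Y_0+\dots+Y_j$. To each strategy we attach a scheme that satisfies \eqref{eq:H} and
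\begin{equation}\label{eq:exact}
 \dist_\TV=2\,\PP(S_J\ge n)\qquad(n\ge0)\;.
\end{equation}

The states are $x$, an absorbing state $o=x'$, and the lists $(y_0,\dots,y_j;k)$, where $(y_0,\dots,y_j)$ is a possible value of $(Y_0,\dots,Y_j)$ and $1\le k\le y_j$. From $x$ the chain moves to $(Y_0;1)$. The counter $k$ increases by one at each step until it reaches $y_j$. The chain then jumps to $o$ with probability $\epsilon$. Otherwise it starts a new excursion at $(y_0,\dots,y_{j+1};1)$, where $y_{j+1}$ is drawn from the conditional law of $Y_{j+1}$. The absorption time has the law of $S_J+1$, which proves \eqref{eq:exact}.

Let $C$ consist of $o$ and the states with $k=y_j$. Then (A) and \eqref{eq:H} hold with $\Delta=C\times\{o\}$, $\nu=\delta_o$ and independent moves of the two components.

For a stationary strategy, it is enough to retain $(\min(j,1),y_j,k)$ from each list. The state space is then finite if $Y_0$ and $Y_1$ are bounded. We may also take $\Delta=C\times C$: from two points of $C\setminus\{o\}$, let $\cP$ draw the same excursion length for both components. The return time from any point of $C\times C$ then either has the law of $Y_1$ or equals $1$. So a stationary strategy gives a scheme with a small set.
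\end{step}

\begin{step}[Proof of Theorem~\ref{th:main}(i)]\label{s:dp}
By \eqref{eq:onestep} and induction on $i$, we have for all $j$
\[
 \cE\Big[\sum_{l=0}^{i-1}\epsilon(1-\epsilon)^lG(\sigma_{j+l})\,\Big|\,\mathcal F_{\sigma_j}\Big]\le F^i(\sigma_j)\;.
\]
Hence $\cE[G(\sigma_J)]\le\cE[F_w(\sigma)]\le T_UF_w(0)$, and \eqref{eq:sumtv} gives the upper bounds.

For the converse, suppose first that $G$ is bounded. Fix $i\ge1$ and $\delta>0$. Choose $Y_0$ within $\delta$ of the supremum defining $T_UF^i(0)$. For $1\le j<i$, given $S_{j-1}=t$, choose $Y_j$ within $\delta$ of the supremum defining $T_KF^{i-j}(t)$. Put $Y_j=1$ for $j\ge i$. Then
\[
 \E[F^{i-j}(S_j)]\le\epsilon\E[G(S_j)]+(1-\epsilon)\E[F^{i-j-1}(S_{j+1})]+\delta\qquad(0\le j<i)\;,
\]
so $T_UF^i(0)\le\E[G(S_J)]+(i+1)\delta$. By \eqref{eq:exact}, $2\E[G(S_J)]\le B_w$. Letting $\delta\to0$ and then $i\to\infty$ gives $2T_UF_w(0)\le B_w$. For general $w$, apply this to $w\one_{[0,m]}$ and let $m\to\infty$, using that $T_K$ and $T_U$ commute with increasing limits. \qed
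\end{step}

\begin{step}[Proof of Theorem~\ref{th:main}(ii)]
Let $\mathcal G$ be the convex cone of nondecreasing functions $g:\N\to[0,\infty)$ for which $\{g(n)-g(n-1)\}/r(n)$ is nonincreasing in $n\ge1$. It contains $R$ and, by log-concavity, $r$. It is stable under shifts, because
\[
 \frac{g(t+n)-g(t+n-1)}{r(n)}=\frac{g(t+n)-g(t+n-1)}{r(t+n)}\cdot\frac{r(t+n)}{r(n)}
\]
is a product of two nonnegative nonincreasing functions of $n$.

Let $g\in\mathcal G$, $t\in\N$ and $v\ge R(1)$. Take $m\ge1$ with $R(m)\le v<R(m+1)$, and put $\theta=\{g(t+m+1)-g(t+m)\}/r(m+1)\ge0$. Summing the increments of $g(t+\cdot)\in\mathcal G$ gives
\[
 g(t+n)\le g(t+m)+\theta\{R(n)-R(m)\}\qquad(n\ge1)\;,
\]
with equality for $n=m$ and $n=m+1$. The supremum defining $T_vg(t)$ is thus attained by $\mu_v$, whatever $t$ and $g$. So $T_vg=\sum_n\mu_v(n)g(\cdot+n)$, which again belongs to $\mathcal G$. By \eqref{eq:onestep},
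\[
 \cE[g(\sigma_j)]\le T_UT_K^jg(0)=\E[g(Z_0+\dots+Z_j)]\;.
\]
Taking $g=R$ in \eqref{eq:sumtv} proves \eqref{eq:tv}. Log-concavity allows the choice $a(t)=r(t+1)/r(1)$ in \eqref{eq:sumf}. As $a\in\mathcal G$, \eqref{eq:f} follows.

Now apply Step~\ref{s:model} to the stationary strategy $(Z_j)$. By \eqref{eq:exact}, equality holds in \eqref{eq:tv}. Given $u,u'>0$, let $f(x)=u/r(0)$, let $f=u'/r(1)$ at the states $(1,y,1)$, and let $f=0$ elsewhere. Take $W(y,y')=\{f(y)+f(y')\}\one\{y\ne y'\}$. Then $U_W=u$ and $W^*=u'$. The series \eqref{eq:series} equals
\[
 u+\frac{u'}{r(1)}\sum_{j\ge0}(1-\epsilon)^{j+1}\,\E[r(Z_0+\dots+Z_j+1)]\;,
\]
which is the right-hand side of \eqref{eq:f}. \qed
\end{step}

\begin{step}[Theorem~\ref{th:threshold}: sufficiency]
Write $T=T_K$, $F=F_r$, $\kappa=K-R(1)$ and $m_j=T^jR(0)$. The second condition in \eqref{eq:threshold} reads $(1-\epsilon)(1+\gamma\kappa)<1$.

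Let $\lambda>\gamma$. By \eqref{eq:gamma}, there is an $i$ such that $c_0\gamma_i(L)\le\lambda^i$ for all large $L$. For such an $L$, submultiplicativity gives $\gamma_k(L)=O(\lambda^k)$. For any $\theta>1$, we also have $R(n)=O(\theta^n)$. Define $h(n)=\theta^n$ for $n\le L$ and $h(n)=\lambda R(n)$ for $n>L$. Separating the terms larger than $L$ from the others, at the cost of a factor $c_0$, we find a constant $c$ such that
\[
 R(n_1+\dots+n_k)\le c\,h(n_1)\cdots h(n_k)\qquad(k\ge0,\ n_1,\dots,n_k\ge1)\;.
\]
If $Y\ge1$ and $\E[R(Y)]\le K$, then $\E[R(Y);Y>L]\le\kappa+R(1)\PP(Y>L)$. Consequently
\[
 \E[h(Y)]\le\rho:=\theta^L+\lambda\{\kappa+R(1)K/R(L)\}\;.
\]
Induction on $j$ gives $T^jR(n_1+\dots+n_k)\le c\rho^jh(n_1)\cdots h(n_k)$ for all $k$, and in particular $m_j\le c\rho^j$.

Choose $\lambda$ close to $\gamma$, then $L$ large, then $\theta$ close to $1$, so that $(1-\epsilon)\rho<1$. Since $R(t+\cdot)\le c_0R(t)R$, we have $T^jR(t)\le c_0R(t)m_j$. By sublinearity,
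\[
 F\le\sum_{j\ge0}\epsilon(1-\epsilon)^jT^jR\le\frac{\epsilon\,c\,c_0}{1-(1-\epsilon)\rho}\,R\;.
\]
Thus $B_r=2T_UF(0)$ is at most a constant times $U$.
\end{step}

\begin{step}[Theorem~\ref{th:threshold}: necessity]
Keep the same notation and suppose that $B_r<\infty$. Then $F(0)\le T_UF(0)<\infty$. Put $\kappa'=\min(\kappa,R(1))>0$. The variable equal to $n$ with probability $\kappa'/R(n)$, and to $1$ otherwise, has $R$-moment at most $K$. Hence
\begin{equation}\label{eq:jump}
 Tg(t)\ge\kappa'\,g(t+n)/R(n)\qquad(t\ge0,\ n\ge1)\;.
\end{equation}
Applied to $g=F$ and $t=0$, together with \eqref{eq:bellman}, this gives $F\le cR$ for some $c>\epsilon$. Then $(1-\epsilon)TF=F-\epsilon R\le(1-\epsilon/c)F$. Iterating and using $F\ge\epsilon R$, we obtain
\begin{equation}\label{eq:decay}
 \epsilon(1-\epsilon)^j\,T^jR\le c\,(1-\epsilon/c)^jR\qquad(j\ge0)\;.
\end{equation}
The case $j=1$ and \eqref{eq:jump} with $g=R$ show that $c_0<\infty$.

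We now bound $m_j$ from below. Fix $1\le k\le j$, an integer $L\ge1$ with $R(L)>\kappa$, and $n_1,\dots,n_k>L$. Define $Y_1,Y_2,\dots$ as follows. After $i-1<k$ long steps have been made, the next step is long, of length $n_i$, with probability $\kappa/R(n_i)$, and has length $1$ otherwise. After $k$ long steps, all steps have length $1$.

The conditional $R$-moments are at most $K$, so $m_j\ge\E[R(Y_1+\dots+Y_j)]$. Summing over the possible positions of the $k$ long steps gives
\[
 m_j\ge\binom jk\Big(1-\frac\kappa{R(L)}\Big)^j\kappa^k\,
 \frac{R(n_1+\dots+n_k)}{R(n_1)\cdots R(n_k)}\;.
\]
Take the supremum over the $n_i$ and let $L\to\infty$. By \eqref{eq:gamma}, $c_0m_j\ge\binom jk(\gamma\kappa)^k$. This also holds for $k=0$, since $c_0R(0)\ge1$. Summing over $k$ yields $(j+1)c_0m_j\ge(1+\gamma\kappa)^j$. Comparison with \eqref{eq:decay} at $t=0$ gives $(1-\epsilon)(1+\gamma\kappa)\le1-\epsilon/c<1$. \qed
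\end{step}

\begin{step}[Theorem~\ref{th:rates}: total variation]\label{s:rates}
Theorem~\ref{th:threshold} and the monotonicity of $B_r$ in $K$ show that (c) implies (b). Clearly (b) implies (a). Suppose that (c) fails. We contradict (a) in each of three cases.

\emph{Case 1: $c_0=\infty$.} For $i\ge1$, choose $u_i,v_i\ge1$ with $R(u_i+v_i)\ge8^iR(u_i)R(v_i)$. Take the stationary strategy in which the laws of $Y_0$ and $Y_1$ are proportional to
\begin{equation}\label{eq:laws}
 \sum_i\frac{2^{-i}}{R(u_i)}\,\delta_{u_i}\qquad\text{and}\qquad\sum_i\frac{2^{-i}}{R(v_i)}\,\delta_{v_i}\;.
\end{equation}
Both have finite $R$-moments. However, $\E[R(S_1)]$ exceeds a fixed positive multiple of $2^i$ for every $i$. By \eqref{eq:exact} the series diverges.

\emph{Case 2: $c_0<\infty$ and $\log R(n)\ne o(n)$.} By Fekete's lemma, $c_0R(n)\ge\beta^n$ for some $\beta>1$ and all $n$. The strategy $Y_j\equiv1$ gives a divergent series when $(1-\epsilon)\beta\ge1$.

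\emph{Case 3: $c_0<\infty$ and $\gamma>0$.} Take $\epsilon=1/2$ and $\kappa=4e/\gamma$. For $k=1,2,\dots$, choose successively $L_k\ge1$ and $n_{k,1},\dots,n_{k,k}>L_k$ such that
\[
 R(L_k)\ge\kappa\;,\qquad L_k\ge D_{l}\ \ (l<k)\;,\qquad
 R\Big(\sum_in_{k,i}\Big)\ge\frac{\gamma^k}{2c_0}\prod_iR(n_{k,i})\;,
\]
where $D_l=1+l\max_in_{l,i}$. This is possible by \eqref{eq:gamma}. Let $p_k$ be the following law: pick $i$ uniformly in $\{1,\dots,k\}$, then return the long value $n_{k,i}$ with probability $\kappa/R(n_{k,i})$, and $1$ otherwise. Thus $p_k(R)\le R(1)+\kappa$.

Call \emph{block $k$} the chain of lists of Step~\ref{s:model} with $Y_0=1$ and $Y_1,\dots,Y_k$ independent with law $p_k$, modified to jump surely to $o$ after the excursion $Y_k$. The blocks are disjoint, apart from the common states $x$ and $o$. From $x$, the chain enters block $k$ with probability $2^{-k}$. The set $C$, defined as before, is small with $\nu=\delta_o$. From two points of $C$ in the same block, $\cP$ uses a common excursion length. In all other cases the components move independently. From $(x,o)$ we have $\sigma=1$.

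We check that the return moments to $C\times C$ are bounded. If the two starting points lie in the same block, or one of them is $o$, then $\tau$ has some law $p_k$ or equals $1$.

Suppose that they lie in blocks $l<k$. Up to time $\tau$, the pair evolves as two independent chains that take one residual step and then follow $P$. Let $Y$ be the return time to $C$ of the chain in block $l$. Let $Y'$ be the length of the first long excursion of the other chain, with $Y'=0$ if there is none. That chain makes an $(i+1)$-th draw from $p_k$ with probability at most $2^{-i}$, so $\E[R(Y')]\le R(0)+2\kappa$.

If the second chain is in $C$ at time $Y$, then $\tau=Y$. If not, its first long excursion began before time $Y$. That excursion ends after time $L_k\ge D_l$, when the first chain is already at $o$. In both cases $\tau\le Y+Y'$. By independence, the $R$-moment of $\tau$ is at most $c_0\{R(1)+\kappa\}\{R(0)+2\kappa\}$. Hence \eqref{eq:H} holds with finite constants.

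The series equals $2\E[R(\zeta-1)]$, where $\zeta$ is the absorption time from $x$. Consider the event that the chain enters block $k$, makes all $k$ draws, picks each index $i$ once, and obtains the long value each time. Its contribution to $\E[R(\zeta-1)]$ is at least
\[
 4^{-k}\,\frac{k!}{k^k}\,\kappa^k\,\frac{R(\sum_in_{k,i})}{\prod_iR(n_{k,i})}
 \ge\frac1{2c_0}\Big(\frac{\kappa\gamma}{4e}\Big)^k=\frac1{2c_0}\;.
\]
These events are disjoint for different $k$, so the series diverges.
\end{step}

\begin{step}[Theorem~\ref{th:rates}: $f$-norms]
If (c) holds and $c_1<\infty$, apply \eqref{eq:sumf} with $a=c_1R$. Step~\ref{s:dp} gives $2\cE[R(\sigma_J)]\le B_r<\infty$, and the stated bound follows.

Conversely, the choice $f\equiv1$, $W\equiv2$ shows that (c) is necessary. If $c_1=\infty$, choose $u_i,v_i\ge1$ with $r(u_i+v_i)\ge8^iR(u_i)r(v_i)$. Take the stationary strategy given by \eqref{eq:laws}, and let $p$ be the law of $Y_1$. Put
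\[
 f=1+\sum_i\frac{2^{-i}}{p(v_i)r(v_i)}\,\one_{\{(1,v_i,v_i)\}}\;,\qquad W(y,y')=f(y)+f(y')\;.
\]
Then $U_W\le2U$ and $W^*\le2K+2$. The term of \eqref{eq:series} with $n=u_i+v_i$ is at least
\[
 (1-\epsilon)\,\PP(Y_0=u_i)\,2^{-i}\,r(u_i+v_i)/r(v_i)\;,
\]
which exceeds a fixed positive multiple of $2^i$. The series is therefore infinite. \qed
\end{step}

\begin{step}[Proof of Corollary~\ref{cor}]
If $R(2n)\le cR(n)$, then $R$ grows at most polynomially and $R(m+n)\le c\max\{R(m),R(n)\}$. Hence $c_0<\infty$ and $\gamma_2=0$, which gives (c).

Condition (c) and the finiteness of $c_1$ are unaffected when $r$ is replaced by a comparable sequence. In the second case we may thus assume that $r(m+n)\le r(m)r(n)$. Then $c_1\le1$ and $\log R(n)=o(n)$. Also $R(m+n)\le R(m)+r(m)R(n)$, so $c_0<\infty$.

Let $n_1\ge\dots\ge n_j>L\ge1$ have sum $n$. Since $r$ is nondecreasing and $n+1\le j(n_1+1)$,
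\[
 R(n)\le j\sum_{k=0}^{n_1}r(n-n_1+k)\le j\,R(n_1)\,r(n-n_1)\le j\,R(n_1)\,r(jL)\prod_{i=2}^jr(n_i-L)\;.
\]
As $L\,r(n_i-L)\le R(n_i)$, we get $\gamma_j\le j\,r(jL)L^{1-j}$. Letting $j\to\infty$ gives $\gamma\le1/L$ for every $L$. Finally, if $\log r(n)/n$ is nonincreasing, then $r(m+n)\le r(m)r(n)$ for $m,n\ge1$. This covers $\Lambda$. \qed
\end{step}

\begin{step}[Proof of Theorem~\ref{th:time}]
Put $s=\ell(U/\eta)$, $l=\ell(K)$, $y=\ell(K/(\epsilon\eta))$ and
\[
 \lambda=\min\Big\{\frac\epsilon{5l},\ \frac{\log(1/\eta)}{2y}\Big\}\;,\qquad A(k)=e^{\lambda(k+1)}-1\;.
\]
Then $A(l-1)\le\epsilon/4$ and $\eta A(y-1)\le\sqrt\eta\le1/4$.

The ratio $A(k)/R(k)$ is the average over $0\le i\le k$, with weights $r(i)$, of the log-convex sequence $(e^\lambda-1)e^{\lambda i}/r(i)$. If this average increases at some step, the new term exceeds an earlier one. The sequence is then increasing from that point on, and the average keeps increasing. So the maximum of $A/R$ over $[l-1,y-1]$ is reached at an endpoint, and is at most $\epsilon/(4K)$. It follows that
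\[
 e^{\lambda k}-1\le A(k)\le\frac\epsilon4\Big(1+\frac{R(k)}K\Big)\qquad(0\le k\le y-1)\;.
\]
Hence $\bar Y_j=\min(\sigma_j-\sigma_{j-1},y-1)$ satisfies $\cE[e^{\lambda\bar Y_j}\mid\mathcal F_{\sigma_{j-1}}]\le1+\epsilon/2$, and
\[
 \cE\big[e^{\lambda(\bar Y_1+\dots+\bar Y_J)}\big]\le\frac\epsilon{1-(1-\epsilon)(1+\epsilon/2)}\le2\;.
\]
By Markov's inequality, $\bar Y_1+\dots+\bar Y_J\ge\lambda^{-1}\log(1/\eta)$ with probability at most $2\eta$. Likewise $\cPP(\sigma\ge s)\le\eta$. The probability that $\sigma_j-\sigma_{j-1}\ge y$ for some $1\le j\le J$ is at most $\E[J]K/R(y)\le\eta$. Since $s+\lambda^{-1}\log(1/\eta)\le5N$, we obtain $\cPP(\sigma_J\ge5N)\le4\eta$. The upper bound now follows from \eqref{eq:coupling}.

For the lower bound, let $m(v)$ be the largest $m$ with $R(m)\le v$, for $v\ge R(1)$. Since $r$ is nondecreasing, every integer $a\ge1$ satisfies
\[
 \ell(av)\le a\,\ell(v)\le a\{m(v)+2\}\le3a\,m(v)\;.
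\]
We use three stationary strategies, in which all unspecified values equal $1$. Their moment constraints hold because $U,K\ge2R(1)$.
\begin{itemize}
\item Let $Y_0=t_1:=m(U/(10\eta))$ with probability $5\eta$. Then $\PP(S_J\ge t_1)>4\eta$ and $\ell(U/\eta)\le30t_1$.
\item For $j\ge1$, let $Y_j=t_2:=m(K/(32\epsilon\eta))$ with probability $q=16\epsilon\eta$. Then $\ell(K/(\epsilon\eta))\le96t_2$ and
\[
 \PP(S_J\ge t_2)\ge\frac{(1-\epsilon)q}{\epsilon+(1-\epsilon)q}\ge\frac{8\eta}{1+8\eta}>4\eta\;.
\]
\item For $j\ge1$, let $Y_j=m(K)$. Put $k=\lfloor\log(1/\eta)/(3\epsilon)\rfloor\ge1$ and $t_3=k\,m(K)$. Then $\ell(K)\epsilon^{-1}\log(1/\eta)\le18t_3$ and $\PP(S_J\ge t_3)\ge(1-\epsilon)^k\ge4^{-\epsilon k}>\sqrt\eta\ge4\eta$.
\end{itemize}
Thus $\max(t_1,t_2,t_3)\ge N/144$, and \eqref{eq:exact} completes the proof. \qed
\end{step}

\begin{step}[Proof of Proposition~\ref{prop}]
Following \cite{DFMS}, put $\Phi_t(v)=H^{-1}(H(v)+t)$ for real $t\ge0$. Its derivative $r_\phi(H(v)+t)/r_\phi(H(v))$ is positive and nonincreasing in $v$, so $\Phi_t$ is increasing and concave. Moreover $H(v)-H(v-\phi(v))\ge1$ whenever $v-\phi(v)\ge1$. Outside $\Delta$, Jensen's inequality therefore gives
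\[
 \cP(\Phi_{t+1}\circ\bar V)\le\Phi_{t+1}(\bar V-\phi\circ\bar V)\le\Phi_t\circ\bar V\;.
\]
So $\Phi_{t+n}(\bar V(X_n,X'_n))$, stopped at $\sigma$, is a supermartingale. This yields
\[
 \cE_{y,y'}[H^{-1}(t+\sigma)]\le\Phi_t(\bar V(y,y'))\;.
\]
For $(y,y')\in\Delta$, conditioning on the first step and using Jensen's inequality again gives
\[
 \cE_{y,y'}[H^{-1}(t+\tau)]\le\Phi_{t+1}(b^*)=H^{-1}(t+d)\;.
\]
By the strong Markov property and induction on $j$, $\cE[H^{-1}(t+\sigma_j)]\le H^{-1}(t+s+jd)$ for all $t\ge0$. Finally, $r_\phi$ is nondecreasing, so $R(n)\le H^{-1}(n+1)$. The case $t=1$ gives \eqref{eq:H} and, with \eqref{eq:sumtv}, the bound \eqref{eq:drift}. \qed
\end{step}

\end{document}
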